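# Size Lower Bounds for Fault Tolerant RBF Networks Trained with Symmetric Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many centers penalized training leaves in a Gaussian RBF network under concurrent weight faults. Wang et al. observed that $l_0$ and minimax concave penalty (MCP) terms select centers better than the $l_1$-norm. We prove that the gap between the optimal solutions is unbounded, and that no convex penalty invariant under permutations and sign changes closes it.

Let $M$ candidate centers be drawn independently from a continuous positive density on a compact $d$-dimensional manifold without boundary. At any fixed positive fault level, with high probability, every such penalty needs at least of order $M^{2/(d+2)}$ centers to remove a fixed fraction of the training error. On a convex domain the bound is $M^{1/(d+1)}$. Under a nondegeneracy condition, which is generic in the manifold case, we find the best leading constant for a given limiting error. It is attained by the $l_1$-norm, and by MCP when a small concavity is allowed. Once the concavity of MCP exceeds the curvature created by the faults, every local minimizer has a bounded number of centers.

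## I. Introduction

A radial basis function (RBF) network is specified by its centers and its output weights. The centers are commonly taken from the training inputs, and a sparsity penalty decides which ones are kept. In hardware, the weights suffer from open faults and multiplicative noise. Leung et al. [2] computed the average training error when both occur.

Wang et al. [3] added an $l_1$-norm term to this error, so that selection and training are carried out together. In [1], the $l_1$-norm was replaced by an $l_0$ constraint or by the MCP function [4]. The resulting algorithms were shown to converge, and in experiments they gave smaller errors with fewer centers. However, [1] does not determine how large this advantage can be, or whether a better convex penalty could remove it.

Several related effects are known. The fault term is a weighted ridge term, so the method of [3] is an elastic net. Zou and Hastie [5] showed that the elastic net gives similar weights to correlated variables, and You et al. [6] described its support geometrically. Our first lemma extends these observations. Without a ridge term, Duval and Peyré [7], [8] showed that the $l_1$ solution on a fine one-dimensional grid stays sparse under a nondegeneracy condition. We use their framework of measures and dual certificates. Pieper and Petrosyan [9] showed that concave penalties give finite networks by merging nearby nodes, and our Theorem 2 adapts that idea. Parabolic profiles with the exponent $2/(d+2)$ also occur in quadratically regularized optimal transport [10], [11]. We are not aware of an earlier result that counts the selected centers under faults, or that optimizes this count over the penalty.

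In this paper, the inputs are drawn from a continuous positive density on a closed manifold or a convex body of dimension $d$. The contributions are as follows.

(i) Consider any symmetric penalty whose concavity is below the curvature created by the faults. To remove a fixed fraction of the error, it must keep at least of order $M^{2/(d+2)}$ centers on a manifold, and $M^{1/(d+1)}$ on a convex body. The labels are arbitrary, and the penalty may depend on them (Theorem 1).

(ii) Above that curvature, the local minimizers of the MCP objective have bounded size (Theorem 2). With a suitable parameter, its global minimizers beat the limiting error of any fixed nontrivial $l_1$ fit (Corollary 1).

(iii) For nondegenerate targets and a given limiting error, we determine the smallest size up to a factor $1+o(1)$. For each concavity below the fault curvature, MCP is an optimal symmetric penalty (Theorem 3).

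Section II gives the background. Section III develops the lower bound, and Section IV analyzes the exact asymptotics. Section V gives an example and examines the fault-free case, retraining and preselection. Section VI concludes.

## II. Background

### A. Notation

The number of nonzero entries of $w$ is $\|w\|_0$, and $u_+=\max\{u,0\}$. For $u,v\in\mathbb R^N$ we write $\langle u,v\rangle_N=u^{\mathrm T}v/N$, with norm $\|\cdot\|_N$. Inside this product, a function stands for its values at the $N$ training inputs.

### B. RBF networks under concurrent faults

The training set is $(x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i\le N$. Let $Y=\|y\|_N$ and $a_c(x)=\exp(-\|x-c\|^2/s)$, with a fixed width $s>0$. The candidate centers are $c_1,\dots,c_M$, and $A_{ij}=a_{c_j}(x_i)$. Candidate $j$ is *selected* if $w_j\ne0$.

Each weight is set to zero with probability $P_\beta<1$. It is also multiplied by a factor of mean $1$ and variance $\sigma_b^2$. All these faults are independent. Put
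$$q=1-P_\beta,\qquad \tau=P_\beta+\sigma_b^2,\qquad D_j=\|a_{c_j}\|_N^2\in(0,1].$$
Except in Section V-B, we assume $\tau>0$. The training error averaged over the faults is [1], [2]
$$\mathcal E(w)=\|r\|_N^2+q\tau\sum_jD_jw_j^2,\qquad r=y-qAw. \tag{1}$$
The objective of [1] is $\psi=(\mathcal E-P_\beta Y^2)/q$. Its derivatives are
$$\partial_j\psi(w)=2\tau D_jw_j-\eta(c_j),\qquad \eta(c)=2\langle r,a_c\rangle_N. \tag{2}$$
Direct differentiation gives $\|\nabla_ca_c\|\le s^{-1/2}$ and $\|\nabla_c^2a_c\|\le2/s$.

### C. Symmetric penalties

For $\kappa\ge0$, let $\mathcal P_\kappa$ be the class of proper lower semicontinuous functions $g:\mathbb R^M\to\mathbb R\cup\{+\infty\}$ such that:

- $g$ is *symmetric*, meaning invariant under permutations and sign changes of the coordinates;
- $g_0=g+\frac\kappa2\|\cdot\|^2$ is convex.

The class $\mathcal P_0$ contains the $l_1$-norm, sorted $l_1$-norms, $k$-support norms and indicators of their balls. The MCP function
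$$P_{\lambda,\gamma}(w)=\sum_j\int_0^{|w_j|}(\lambda-u/\gamma)_+\,du$$
belongs to $\mathcal P_{1/\gamma}$. For $\gamma=\infty$ it equals $\lambda\|w\|_1$.

The curvature that the faults add to weight $j$ is $2\tau D_j$. Define
$$\chi_j=2\tau D_j-\kappa,\qquad \chi_{\min}=\min_j\chi_j.$$
If $\chi_{\min}>0$, then $\psi+g$ is strongly convex. Its minimizer is its only stationary point, so our lower bounds apply to every solver that converges to a stationary point.

### D. Random inputs

Except in Section V-D, the inputs are independent with law $\mu$, and $c_j=x_j$ for $j\le M\le N$. The support $\mathcal X$ of $\mu$ has one of two types.

- **Type I:** a compact smooth submanifold of $\mathbb R^n$ of dimension $d\ge1$, without boundary.
- **Type II:** a compact convex subset of $\mathbb R^d$ with nonempty interior.

The law $\mu$ has a continuous positive density $p$ with respect to $d$-dimensional volume. Hence every ball of radius $R\le1$ centered in $\mathcal X$ has mass at least a constant times $R^d$.

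Let $\#U$ be the number of candidates in $U$. We use the relative Vapnik–Chervonenkis inequality [12, Theorem 5.1] in the following form. For a class of sets of finite VC dimension there is a constant $C$ such that, with probability at least $1-M^{-2}$, every $U$ in the class satisfies
$$|\#U-M\mu(U)|\le C\big(\sqrt{M\mu(U)\log M}+\log M\big). \tag{3}$$
We apply it to balls, and to ellipsoids in a fixed chart. For balls it gives
$$\#U\ge\tfrac12M\mu(U)-C_1\log M. \tag{4}$$

## III. Development of the Lower Bound

### A. A threshold rule

Every symmetric penalty with $\chi_{\min}>0$ selects a superlevel set of the smooth function $|\eta|$.

**Lemma 1.** *Take any data and candidates. Let $g\in\mathcal P_\kappa$ with $\chi_{\min}>0$, and let $w$ minimize $\psi+g$. There is $t\ge0$ such that*
$$|\eta(c_j)|\le t\ \text{ if }w_j=0,\qquad \operatorname{sign}(w_j)\,\eta(c_j)\ge t+\chi_j|w_j|\ \text{ if }w_j\ne0. \tag{5}$$
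*Whenever (5) holds,*
$$\|r\|_N\le Y,\qquad t\|w\|_1+\sum_j\chi_jw_j^2\le2\langle r,Aw\rangle_N\le Y^2/q. \tag{6}$$

**Proof:** By (2), the vector with entries $\zeta_j=\eta(c_j)-\chi_jw_j$ is a subgradient of $g_0$ at $w$. By symmetry, $\zeta^{\mathrm T}(\Pi w-w)\le0$ for every signed permutation $\Pi$.

Let $w_j\ne0$. Reversing its sign gives $\zeta_jw_j\ge0$. If $w_i=0$, moving $|w_j|$ to position $i$ with the sign of $\zeta_i$ gives $|\zeta_i||w_j|\le\zeta_jw_j$, where $\zeta_i=\eta(c_i)$. Thus (5) holds when $t$ is the largest $|\eta(c_i)|$ over the unselected candidates, or $t=0$ if there are none.

Multiplying (5) by $|w_j|$ and summing gives the lower bound on $2\langle r,Aw\rangle_N$. The other bounds follow from
$$Y^2=\|r\|_N^2+2q\langle r,Aw\rangle_N+q^2\|Aw\|_N^2.\qquad\blacksquare$$

By (6), on all of $\mathbb R^n$,
$$\|\nabla\eta\|\le BY,\qquad\|\nabla^2\eta\|\le BY,\qquad B=\max\{2s^{-1/2},4/s\}. \tag{7}$$

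### B. Concavity below the fault curvature

Let $\alpha=d/2$ for Type I and $\alpha=d$ for Type II. Then $1/(\alpha+1)$ equals $2/(d+2)$ and $1/(d+1)$, respectively.

**Theorem 1.** *There are constants $C_0,C_1>0$, depending only on $\mu$ and $s$, such that the following holds with probability at least $1-M^{-2}$. It holds simultaneously for all labels $y\ne0$, all fault levels, all $\theta\in(0,1)$, and all $g\in\mathcal P_\kappa$ with $\chi_{\min}>0$. If the minimizer $w$ of $\psi+g$ satisfies $\mathcal E(w)\le(1-\theta)\mathcal E(0)$, then*
$$\|w\|_0\ge C_0\min\Big\{M,\ (\theta\chi_{\min})^{\frac\alpha{\alpha+1}}M^{\frac1{\alpha+1}}\Big\}-C_1\log M.$$

For convex penalties, $\chi_{\min}\ge2\tau\exp(-2\operatorname{diam}(\mathcal X)^2/s)$, which does not depend on $M$ or $N$.

**Proof:** For $x\in\mathcal X$, $\|\xi\|\le1$ and $0<h\le1$, consider the ball
$$U(x,\xi,h)=\{c:\xi^{\mathrm T}(c-x)-\tfrac12\|c-x\|^2>-h\}=\{c:\|c-x-\xi\|^2<\|\xi\|^2+2h\}.$$
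We first show that $\mu(U)\ge C_2h^\alpha$ for a constant $C_2>0$. The set $U$ contains the ball of radius $h/2$ around $x$, which settles Type II.

For Type I, let $x^*$ be a point of $\mathcal X$ nearest to $z=x+\xi$. The vector $z-x^*$ is normal to $\mathcal X$ and has length at most $\|\xi\|\le1$. By smoothness and compactness, $|(z-x^*)^{\mathrm T}(c-x^*)|\le C\|c-x^*\|^2$ for all $c\in\mathcal X$. Hence
$$\|c-z\|^2\le\|\xi\|^2+(1+2C)\|c-x^*\|^2.$$
So $U$ contains all points of $\mathcal X$ within a constant times $\sqrt h$ of $x^*$, as required.

Now assume (4), and let $K'=\|w\|_0+C_1\log M$. If $K'\ge C_2M/2$, we are done. Otherwise take a selected $j$, and put
$$\xi=\frac{\operatorname{sign}(w_j)\nabla\eta(c_j)}{BY},\qquad h=\min\Big\{1,\frac{\chi_j|w_j|}{BY}\Big\}.$$
By (5), (7) and Taylor's formula, $|\eta|>t$ on $U(c_j,\xi,h)$. So every candidate in this ball is selected. By (4), $h^\alpha\le2K'/(C_2M)<1$, and therefore
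$$|w_j|\le\frac{BY}{\chi_{\min}}\Big(\frac{2K'}{C_2M}\Big)^{1/\alpha}. \tag{8}$$

On the other hand, (1) gives $\mathcal E(w)\ge Y^2-2Y\|w\|_1$. Since $\mathcal E(0)=Y^2$, we get $\|w\|_1\ge\theta Y/2$. Summing (8) over the selected centers yields
$$\frac{\theta\chi_{\min}}{2B}\le K'\Big(\frac{2K'}{C_2M}\Big)^{1/\alpha}.$$
Solving for $K'$ completes the proof. $\blacksquare$

### C. Concavity above the fault curvature

Let $\operatorname{Pack}(R)$ be the largest number of points of $\mathcal X$ at mutual distance at least $R$.

**Theorem 2.** *Let $\lambda>0$, and suppose that $\delta=1/\gamma-2\tau\max_jD_j>0$. Every local minimizer of $\psi+P_{\lambda,\gamma}$ satisfies*
$$\|w\|_0\le\operatorname{Pack}(\sqrt{s\delta})+\frac{Y^2}{4q\tau\gamma^2\lambda^2\min_jD_j}.$$

**Proof:** Suppose that $|w_i|,|w_j|\in(0,\gamma\lambda)$ with $i\ne j$. The second derivative of the objective along the difference of the $i$th and $j$th coordinate vectors is nonnegative. Hence
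$$0\le2q\|a_{c_i}-a_{c_j}\|_N^2+2\tau(D_i+D_j)-\frac2\gamma\le\frac2s\|c_i-c_j\|^2-2\delta.$$
So there are at most $\operatorname{Pack}(\sqrt{s\delta})$ such centers.

The penalty is nondecreasing in each $|w_j|$, so stationarity gives $w_j\partial_j\psi\le0$. Summing over $j$,
$$2\tau\sum_jD_jw_j^2\le\frac2q\langle y-qAw,qAw\rangle_N\le\frac{Y^2}{2q}.$$
This bounds the number of weights with $|w_j|\ge\gamma\lambda$. $\blacksquare$

The hypothesis holds whenever $\gamma<1/(2\tau)$. This includes the settings of [1], where $\gamma=1.001$ and $\tau\le0.1$.

## IV. Analysis of the Exact Asymptotics

In this section, the pairs $(x_i,y_i)$ form an i.i.d. sequence with $\mathbb Ey^2<\infty$, and $M=M(N)\to\infty$. The fault level is fixed. Let $f(x)=\mathbb E[y\mid x]$. Inner products and norms of functions without a subscript are those of $L^2(\mu)$. Put $D(c)=\|a_c\|^2$.

For a signed measure $\nu$ on $\mathcal X$, let $\Phi\nu=\int a_c\,d\nu(c)$, and let $\|\nu\|$ be its total variation. Let $\nu_\lambda$ minimize
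$$q^{-1}\|f-q\Phi\nu\|^2+\lambda\|\nu\|,\qquad\lambda>0.$$
It exists by weak* compactness. It is unique because $\Phi$ is injective: if $\Phi\nu=0$ on $\mathcal X$, then $\iint a_c(c')\,d\nu\,d\nu=0$, and the Gaussian has a positive Fourier transform.

By the subgradient condition, $\nu=\nu_\lambda$ if and only if $\eta(c)=2\langle f-q\Phi\nu,a_c\rangle$ satisfies
$$\max_{\mathcal X}|\eta|\le\lambda,\qquad\int\eta\,d\nu\ge\lambda\|\nu\|. \tag{9}$$
Denote this function by $\eta_\lambda$. We have $\nu_\lambda\ne0$ exactly when $\lambda<\lambda_{\max}=2\max_{\mathcal X}|\langle f,a_c\rangle|$.

The error $e(\lambda)=\mathbb E(y-q\Phi\nu_\lambda(x))^2$ satisfies
$$e(\lambda)<e(\lambda')\quad\text{whenever }\lambda<\min\{\lambda',\lambda_{\max}\}. \tag{10}$$
Indeed, comparing the two objectives gives $\|\nu_\lambda\|\ge\|\nu_{\lambda'}\|$, and (9) gives $\nu_\lambda\ne\nu_{\lambda'}$. Uniqueness of $\nu_\lambda$ then gives (10).

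We call $(f,\lambda)$ *regular* if $0<\lambda<\lambda_{\max}$ and the following conditions, modeled on [7], hold.

**C1** The set $\{c\in\mathcal X:|\eta_\lambda(c)|=\lambda\}$ is finite, say $\{z_1,\dots,z_J\}$. For Type II it lies in the interior.

**C2** The Hessian $-H_i$ of $|\eta_\lambda|$ along $\mathcal X$ at $z_i$, in an orthonormal tangent basis, is negative definite.

**C3** Each mass $m_i=\nu_\lambda(\{z_i\})$ is nonzero.

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and set $V_i=2^{d/2}\omega_d\,p(z_i)/\sqrt{\det H_i}$.

**Theorem 3.** *Let $(f,\lambda)$ be regular and $0\le\kappa<2\tau\min_{\mathcal X}D$. Define*
$$C^*=\sum_{i=1}^JV_i^{\frac2{d+2}}\Big[\frac{d+2}2\big(2\tau D(z_i)-\kappa\big)|m_i|\Big]^{\frac d{d+2}}.$$
*Almost surely, the following statements hold.*

*(a) Let $g_N\in\mathcal P_\kappa$ be any penalties, possibly depending on the data, whose minimizers satisfy $\mathcal E(w)\to e(\lambda)$. Then $\liminf\|w\|_0/M^{2/(d+2)}\ge C^*$.*

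*(b) For $g=P_{\lambda,1/\kappa}$, which is $\lambda\|\cdot\|_1$ when $\kappa=0$, we have $\mathcal E(w)\to e(\lambda)$ and $\|w\|_0/M^{2/(d+2)}\to C^*$.*

We work on an event of probability one that does not depend on the penalties. On it:

- by the Borel–Cantelli lemma, (3) holds for all large $M$, for balls and for ellipsoids in the finitely many charts used below;
- by the uniform law of large numbers, $Y^2$, $\langle y,a_c\rangle_N$ and $\langle a_{c'},a_c\rangle_N$ converge to their expectations uniformly on compact sets, together with two derivatives in $c$.

In particular, $\chi_{\min}$ is eventually bounded away from zero. Write $\nu_N=\sum_jw_j\delta_{c_j}$, and write $\eta_N$ for the function in (2). Two propositions prepare the proof.

**Proposition 1.** *Suppose that (5) holds with thresholds $t_N\to t>0$, and that $\limsup\max_{\mathcal X}|\eta_N|\le t$. Then $\nu_N\to\nu_t$ weakly\* and $\eta_N\to\eta_t$ in $C^2$. Moreover, $\|w\|_\infty\to0$ and $\mathcal E(w)\to e(t)$.*

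**Proof:** By (6), $\|w\|_1$ is bounded. Along any subsequence with a weak* limit $\nu$, the functions $\eta_N$ converge in $C^2$ to $\eta(c)=2\langle f-q\Phi\nu,a_c\rangle$. Thus $\max_{\mathcal X}|\eta|\le t$. By (5),
$$\int\eta\,d\nu=\lim\int\eta_N\,d\nu_N\ge t\liminf\|w\|_1\ge t\|\nu\|.$$
Hence $\nu=\nu_t$ by (9). So the whole sequence converges, and $\|r\|_N^2\to e(t)$.

By (5), $\chi_{\min}\|w\|_\infty\le(\max_{\mathcal X}|\eta_N|-t_N)_+\to0$. The fault term in (1) is at most $\tau\|w\|_1\|w\|_\infty$, so it tends to zero. $\blacksquare$

**Proposition 2.** *Let $\phi$ have a local maximum at $z\in\mathcal X$, interior for Type II, with Hessian $-H\prec0$. Let $W$ be a small closed neighborhood on which $z$ is the only maximizer, and let $\phi_N\to\phi$ in $C^2(W)$. Put $V=2^{d/2}\omega_dp(z)/\sqrt{\det H}$. For any $\bar h_N\to0$, uniformly in $0\le h\le\bar h_N$, the set*
$$\{c\in W:\phi_N(c)>\max_W\phi_N-h\}$$
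*has diameter $O(\sqrt h)$, and the number of candidates in it is*
$$\mathsf n(h)=(1+o(1))MVh^{d/2}+O(\log^2M).$$

**Proof:** Use a chart whose differential at $z$ is an isometry. The sets above, and a maximizer $z_N$ of $\phi_N$, lie in a chart ball shrinking to $z$. On that ball, the Hessian of $\phi_N$ is $-H+o(1)$ and the density of $\mu$ is $p(z)+o(1)$.

Since $\nabla\phi_N(z_N)=0$, Taylor's formula places each set between two ellipsoids of the form
$$\{u:\tfrac12(u-z_N)^{\mathrm T}H(u-z_N)<(1\pm o(1))h\}.$$
Both have mass $(1+o(1))Vh^{d/2}$. Apply (3), and use $\sqrt{u\log M}\le u/\log M+\log^2M$. $\blacksquare$

**Proof of Theorem 3:**

*Step 1: convergence in (b).* The optimality conditions for MCP say that $w_j\eta_N(c_j)\ge0$ and
$$(|\eta_N(c_j)|-\lambda)_+=\chi_j|w_j|+(\kappa|w_j|-\lambda)_+. \tag{11}$$
So (5) holds with $t_N=\lambda$. By (6) and (11),
$$\sum_j(|\eta_N(c_j)|-\lambda)_+\le2\tau\|w\|_1=O(1).$$
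If $\max_{\mathcal X}|\eta_N|$ exceeded $\lambda$ by a fixed amount infinitely often, then (4) and (7) would make this sum of order $M$. Hence Proposition 1 applies with $t=\lambda$. In particular, the last term of (11) vanishes for large $N$.

*Step 2: convergence in (a).* We may assume that the lower limit is finite, and pass to a subsequence attaining it. Then $K=\|w\|_0=O(M^{2/(d+2)})$. By (4), every point of $\mathcal X$ is within distance $R=O(M^{-1/(d+2)})$ of an unselected candidate. Let $t_N$ be the threshold constructed in Lemma 1. By (7),
$$t_N\le\max_{\mathcal X}|\eta_N|\le t_N+BYR. \tag{12}$$
Since $|\eta_N|\le2Y$, we may assume that $t_N\to t$.

Suppose that $t=0$. By (7) and the Arzelà–Ascoli theorem, a subsequence of $\eta_N$ converges in $C^1$ on a ball containing $\mathcal X$. By (12), the limit vanishes on $\mathcal X$. So the Lipschitz constant of $\eta_N$ on $\mathcal X$ tends to zero. Comparing each selected center with a nearby unselected one in (5) gives $\|w\|_\infty=o(R)$. Thus $\|w\|^2\le K\cdot o(R^2)=o(1)$, and the fault term in (1) tends to zero.

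Since $\langle r,Aw\rangle_N\ge0$, we also have
$$\|r\|_N^2\le\langle r,y\rangle_N\le\|r\|_N\,\|y-q\Phi\nu_{\lambda/2}\|_N+\frac q2\int\eta_N\,d\nu_{\lambda/2}.$$
The integral tends to zero. Hence $\limsup\mathcal E(w)\le e(\lambda/2)<e(\lambda)$, a contradiction.

Therefore $t>0$, and Proposition 1 applies. It gives $e(t)=e(\lambda)$, so $t=\lambda$ by (10).

*Step 3: counting.* In both cases, $t_N\to\lambda$, $\eta_N\to\eta_\lambda$ in $C^2$, and $\nu_N\to\nu_\lambda$. Choose small disjoint neighborhoods $W_i$ of the $z_i$. By (5), the selected centers are exactly the candidates with $|\eta_N|>t_N$. They approach $\{z_1,\dots,z_J\}$, and those in $W_i$ eventually have the sign of $m_i$. Therefore
$$S_i:=\sum_{c_j\in W_i}(|\eta_N(c_j)|-t_N)_+\ \ge\sum_{c_j\in W_i}\chi_j|w_j|\ \longrightarrow\ (2\tau D(z_i)-\kappa)|m_i|>0. \tag{13}$$
In case (b), the inequality is an equality for large $N$, by (11).

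Let $h_i=\max_{W_i}|\eta_N|-t_N$, which is positive and tends to zero. Let $K_i$ be the number of selected centers in $W_i$. Proposition 2 gives
$$K_i=\mathsf n(h_i)=(1+o(1))MV_ih_i^{d/2}+O(\log^2M),$$
$$S_i=\int_0^{h_i}\mathsf n(h)\,dh=(1+o(1))\frac{2MV_i}{d+2}h_i^{(d+2)/2}+O(h_i\log^2M).$$
By considering $h_i\le\log^{-3}M$ and $h_i>\log^{-3}M$ separately, the last error term is $o(1+Mh_i^{(d+2)/2})$. Then (13) shows that $Mh_i^{(d+2)/2}$ is bounded away from zero, so both error terms are negligible. Eliminating $h_i$,
$$K_i=(1+o(1))(MV_i)^{\frac2{d+2}}\Big(\frac{d+2}2S_i\Big)^{\frac d{d+2}}.$$
Summing over $i$ and using (13) proves both parts. $\blacksquare$

Steps 1 and 2 do not use C1–C3. This gives the following comparison.

**Corollary 1.** *Let $0<\lambda<\lambda_{\max}$ and $1/\gamma>2\tau\max_{\mathcal X}D$. There are constants $\lambda'>0$ and $K_0$ such that, almost surely for large $N$, every global minimizer of $\psi+P_{\lambda',\gamma}$ has at most $K_0$ centers and error below $e(\lambda)$. The same error bound holds for minimizers of $\psi$ subject to $\|w\|_0\le K_0$.*

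**Proof:** Let $v$ be the $l_1$ solution with parameter $\lambda/2$. Since $0\le P_{\lambda',\gamma}\le\lambda'\|\cdot\|_1$, a global minimizer $w$ satisfies
$$\mathcal E(w)\le\mathcal E(v)+q\lambda'\|v\|_1\le\mathcal E(v)+2\lambda'Y^2/\lambda,$$
where we used (6). By Step 1 and (10), the right side is eventually below $e(\lambda)$ if $\lambda'$ is small. Theorem 2 supplies $K_0$, and $w$ is then feasible for the $l_0$ problem. $\blacksquare$

Finally, we show that regularity is the typical case on a manifold.

**Proposition 3.** *Let $\mathcal X$ be of Type I, and fix $\lambda>0$. The functions $f$ for which $(f,\lambda)$ is regular form an open dense subset of $\{f\in L^2(\mu):\lambda_{\max}>\lambda\}$.*

**Proof:** *Openness.* Let $f_k\to f$ with $(f,\lambda)$ regular. The corresponding minimizers are bounded in total variation. By (9) they converge weakly* to $\nu_\lambda$, and their functions $\eta$ converge to $\eta_\lambda$ in $C^2$.

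For large $k$, we have $|\eta|<\lambda$ outside small convex chart neighborhoods of the $z_i$. Inside each of them, $|\eta|$ has a negative definite Hessian, so it equals $\lambda$ at no more than one point. The mass of that neighborhood tends to $m_i\ne0$. So such a point exists and carries an atom, and C1–C3 hold.

*Density.* The space $\mathcal V$ of functions $c\mapsto2\langle v,a_c\rangle$, with $v\in L^2(\mu)$, is dense in $C^2(\mathcal X)$. Indeed, a continuous functional $T$ vanishing on $\mathcal V$ satisfies $T(a_x)=0$ for all $x\in\mathcal X$. Applying $T$ again in $x$ gives
$$\int|T(e^{\mathrm i\omega^{\mathrm T}\cdot})|^2e^{-s\|\omega\|^2/4}\,d\omega=0.$$
The restrictions of these exponentials span a dense subspace, so $T=0$.

Given $f$, approximate $\Phi\nu_\lambda$ by $\Phi\nu'$, where $\nu'=\sum_im_i\delta_{z_i}$ is a nonempty finite sum with $m_i\ne0$ and $\eta_\lambda(z_i)=\lambda\operatorname{sign}m_i$. Choose a smooth $\phi$ that has nondegenerate extrema of value $\lambda\operatorname{sign}m_i$ at the $z_i$, and satisfies $|\phi|<\lambda$ elsewhere.

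These properties survive $C^2$-small changes that preserve the values and gradients at the $z_i$. A dense subspace stays dense under finitely many continuous linear constraints. So we may take $\phi(c)=2\langle v,a_c\rangle\in\mathcal V$. For $0<\epsilon<1$, put
$$f'=q\Phi\nu'+(1-\epsilon)(f-q\Phi\nu_\lambda)+\epsilon v.$$
By (9), its minimizer is $\nu'$, with associated function $(1-\epsilon)\eta_\lambda+\epsilon\phi$. Thus $(f',\lambda)$ is regular. Choosing first $\nu'$ and then $\epsilon$ makes $f'$ arbitrarily close to $f$. $\blacksquare$

## V. Examples and Comparison

Subsections A–C use the setting of Section IV.

### A. A sharp threshold on the sphere

Let $\mu$ be uniform on the unit sphere in $\mathbb R^{d+1}$, so that $D$ is constant. Fix $0<\lambda<\lambda_{\max}$, and put
$$\gamma^*=\frac1{2D(P_\beta+\sigma_b^2)}.$$
For fixed $\gamma>\gamma^*$, Theorem 1 and Step 1 show that MCP keeps at least of order $M^{2/(d+2)}$ centers. For fixed $\gamma<\gamma^*$, Theorem 2 shows that all its local minimizers have $O(1)$ centers.

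As an example, take noiseless labels from one node, $f=a_z$. Then
$$\langle a_z,a_c\rangle=e^{-4/s}\int e^{2x^{\mathrm T}(c+z)/s}\,d\mu(x)$$
is a function of $\|c+z\|$ with positive derivative on $(0,2]$. So it has a unique nondegenerate maximum at $c=z$. By (9), $\nu_\lambda=q^{-1}(1-\lambda/(2D))\delta_z$, and $(f,\lambda)$ is regular for all $0<\lambda<2D$.

The single candidate nearest to $z$, with weight $1/(q+\tau)$, has relative error tending to $\tau/(q+\tau)$. For $P_\beta=\sigma_b^2=0.01$, one center therefore removes 98% of the error. A symmetric convex penalty needs of order $M^{2/(d+2)}$ centers to remove even 1%.

### B. The fault-free case

The polynomial growth is caused by the faults. Let $\tau=0$ and let $(f,\lambda)$ be regular. Every $l_1$ solution has $|\eta_N|\le\lambda$ at all candidates, and $\eta_N(c_j)=\lambda\operatorname{sign}w_j$ at the selected ones. By (4) and (7), the first paragraph of the proof of Proposition 1 applies, so $\eta_N\to\eta_\lambda$ in $C^2$.

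Put $h_i=(\max_{W_i}|\eta_N|-\lambda)_+$. Since $\mathsf n(h_i)=0$, Proposition 2 gives $Mh_i^{d/2}=O(\log^2M)$. At most $\mathsf n(h_i+M^{-2/d})$ centers are selected in $W_i$. Hence, almost surely, the fault-free network has only $O(\log^2M)$ centers.

### C. Retraining the selected centers

One may use the penalty only for selection and then retrain the weights. Under the following assumptions, a selection below the size of Theorem 1 is worth at most one fault-free node.

**Proposition 4.** *Let $\mathcal X$ be of Type I, and let $|\langle f,a_c\rangle|$ have a unique maximizer $z$, which is nondegenerate. Fix $0\le\kappa<2\tau\min_{\mathcal X}D$. Almost surely, if penalties $g_N\in\mathcal P_\kappa$ select $K=o(M^{2/(d+2)})$ centers, then any weights $u$ on those centers satisfy*
$$\liminf\mathcal E(u)\ge\min_{m\in\mathbb R}\mathbb E(y-ma_z(x))^2.$$

**Proof:** By (8), $\|w\|_1\to0$, so $\eta_N(c)\to2\langle f,a_c\rangle$ in $C^2$. By (12), $t_N\to\lambda_{\max}$. Proposition 2 then places all selected centers within distance
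$$R=O\big(((K+\log^2M)/M)^{1/d}\big)$$
of a point $z_N\to z$. Note that $KR^2\to0$.

We may assume that $\mathcal E(u)$ is bounded. Then $\|u\|=O(1)$ by (1). With $m=\sum_ju_j$,
$$\|Au-ma_{z_N}\|_N\le s^{-1/2}R\sqrt K\,\|u\|\to0.$$
Hence $\mathcal E(u)\ge Y^2-\langle y,a_{z_N}\rangle_N^2/\|a_{z_N}\|_N^2-o(1)$, and the right side has the stated limit. $\blacksquare$

### D. Reducing the candidates before training

One may also reduce $M$ in advance, for instance by random sampling or by keeping one input per cluster. This weakens Theorem 1. However, on the following inputs, every rule that ignores the labels fails for most targets.

**Proposition 5.** *Fix a positive fault level, $s=1$, and integers $K\ge1$ and $L>2K$. There are training inputs on the real line, with repetitions, and $L$ label vectors such that:*

*(a) For each label vector, two of the inputs form a network with $\mathcal E\le\frac\tau{q+\tau}Y^2$.*

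*(b) For any sublist of the inputs used as candidates, all but at most $2K$ of the label vectors have the following property. For every $g\in\mathcal P_0$, the minimizer of $\psi+g$ has more than $K$ centers or has $\mathcal E\ge0.4\,Y^2$.*

**Proof:** Take the sites $\Delta,2\Delta,\dots,L\Delta$. Choose $\Delta$ so large that their Gaussian kernel matrix $G$ satisfies $\|G-I\|\le0.05$. All minors of $G$ are positive [13]. By the Cauchy–Binet formula, so are those of $G^2$.

The inputs are $k$ copies of each site and one isolated point $-k$, where $k$ will be large. The $\ell$th label vector is given by $a_{\ell\Delta}+\sqrt k\,a_{-k}$. The two nodes have a nonnegative inner product, so by (1) the weights $(1,\sqrt k)/(q+\tau)$ prove (a).

For (b), let $T$ be the set of sites represented among the candidates. Call $\ell$ exceptional if $|T|\le2K$ and $\ell\in T$. Suppose that, for arbitrarily large $k$, some nonexceptional $\ell$ has a minimizer with at most $K$ centers and $\mathcal E<0.4\,Y^2$.

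By (6), the weights at the sites are bounded, and the weight at $-k$ is $O(\sqrt k)$. Pass to a subsequence on which $T$, $\ell$ and the set of selected sites are fixed, and the total weights at the sites converge to $\bar w\in\mathbb R^L$. Let $v=\mathbf e_\ell-q\bar w$, where $\mathbf e_\ell$ is the $\ell$th coordinate vector. Interactions with the isolated point vanish in the limit. Therefore:

- $LY^2\to\|G\mathbf e_\ell\|^2+1<2.11$, so eventually $L\mathcal E<0.85$;
- the residuals at the sites contribute $\|Gv\|^2+o(1)$ to $L\mathcal E$;
- the values of $\eta$ at the sites tend to $\frac2LG^2v$.

If $\ell\notin T$, then $\|Gv\|^2\ge0.95^2$. If the isolated point is not selected, it contributes $1+o(1)$ to $L\mathcal E$. Both are impossible. Hence $\ell\in T$, so $|T|>2K$, and the isolated point is eventually selected.

By (5), $t\le|\eta(-k)|\le2Y\|a_{-k}\|_N\to0$. At least $K+1$ sites carry an unselected candidate, so $G^2v$ has at least $K+1$ zero entries. But $v$ has at most $K+1$ nonzero entries, and all minors of $G^2$ are nonzero. Thus $v=0$.

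So $\eta\to0$ at every site, and (5) forces $\bar w=0$. This contradicts $q\bar w=\mathbf e_\ell$. $\blacksquare$

## VI. Conclusion

Weight faults reward spreading a weight over nearby centers, and a symmetric convex penalty cannot prevent this. For random inputs on a closed manifold, any useful network trained with such a penalty has at least of order $M^{2/(d+2)}$ centers. For regular targets, the $l_1$-norm already attains the best constant among these penalties. MCP gives bounded size once its concavity exceeds the fault curvature, which supports the move from [3] to [1].

The results have limits. They do not cover penalties that treat the candidates unequally, or relaxations that replace the fault term, such as the perspective relaxation [14]. Concavities between $2\tau\min D$ and $2\tau\max D$ remain open. Theorem 2 concerns local minimizers, whereas [1] guarantees only a stationary point. Finally, the growth is slow when $d$ is large, and we make no numerical claim about the data sets of [1].
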